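# Optimal error exponents for the truncation order in functional regression with signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the truncation order when a real response is regressed on the signature of a path. The known guarantee is an error probability of order $\exp(-cn^{1-2\rho})$, $\rho>0$, for bounded responses, path lengths and coefficients. Assuming only a bound on the conditional variance, we determine the optimal trade-off between the exponents of overestimation and underestimation, and construct an estimator that attains it simultaneously for all laws in the model. The same estimator satisfies a finite-sample bound whose required sample size is minimax optimal up to a numerical factor. In particular, every subexponential error rate is attainable, whereas a consistent estimator cannot in general have an exponential one.

## 1. Introduction

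When a covariate is a curve $X:[0,1]\to\mathbb R^d$, a convenient way to build a linear model is to replace the curve by its iterated integrals up to some order $m$. The number of these features grows like $d^m$, so the order has to be chosen with care, and one would like to know how reliably it can be recovered from $n$ observations.

The reference result is Theorem 1 of Fermanian [12]. It assumes that the regression function is linear in the signature truncated at an order $m^*$, and that

- $(H_\alpha)$ the coefficient vector has norm at most a known constant $\alpha$;
- $(H_K)$ almost surely, $|Y|\le K_Y$ and the length of $X$ is at most $K_X$.

For $0<\rho<1/2$, a penalized least squares estimator then misses $m^*$ with probability at most
$$C_1\exp(-C_2n^{1-2\rho}),\qquad n\ge n_0. \tag{1}$$
Here $n_0$ is at least of order $d^{2m^*}/\Delta_2^4$, where $\Delta_2$ is the excess quadratic risk of the best model of order $m^*-1$. Frévent and Dabo [14] obtain a bound of the same form in a spatial model, and Zeng and Jiang [25] adapt the method to logistic regression. Approximation and prediction rates are studied in [4, 19].

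Optimal error exponents for order estimation are known for Markov and hidden Markov chains [13, 16]. Chambaz [8] treats compact, dominated models. He shows that the overestimation exponent of a consistent estimator is zero, and attains the optimal underestimation exponent in a Gaussian regression with uniform design. For tests on a finite alphabet, the whole trade-off between the two errors goes back to Hoeffding [18]. Its classical extensions to continuous data and to unconditional moment restrictions use smoothed rejection regions or restricted null hypotheses [20, 24]. These results do not cover our problem, in which the design and the conditional noise laws are unknown and the coefficients may range over a non-compact set.

In this article we remove $(H_\alpha)$ and $(H_K)$ and replace (1) by optimal statements.

1. We find the best underestimation exponent compatible with a given overestimation exponent, and attain it at every law (Theorem 1).
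2. The same estimator has error probability at most $2e^{-t}$ once $n$ exceeds a constant times $(d^{m^*}+t)/\Delta$, where $\Delta$ is a clipped version of $\Delta_2$. This sample size is optimal (Theorems 2 and 3).
3. The sequence $n^{1-2\rho}$ in (1) can be replaced by any sequence that is $o(n)$, with no knowledge of the law. For consistent estimators it cannot be replaced by $n$ (Corollary 1).

Section 2 recalls what we need about signatures and relative entropy. Section 3 presents the model and the estimator, and Section 4 states the results. Computation is discussed in Section 5 and open questions in Section 6. All proofs are in Section 7.

## 2. Mathematical framework

### 2.1. The signature of a path

Let $d\ge2$. We denote by $\mathcal X$ the set of continuous paths $x:[0,1]\to\mathbb R^d$ of bounded variation whose last coordinate is time, with the Borel $\sigma$-field of the uniform norm. For $I=(i_1,\dots,i_k)\in\{1,\dots,d\}^k$, let
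$$S^I(x)=\int_{0\le u_1<\dots<u_k\le1}dx^{i_1}_{u_1}\cdots dx^{i_k}_{u_k},\qquad S^{\emptyset}(x)=1.$$
The signature $S(x)$ is the family of all these coefficients. Those with $k\le m$ form a vector $S^m(x)$ of dimension $s_d(m)=\sum_{k=0}^m d^k\le2d^m$. We write $f_\beta(x)=\langle\beta,S^m(x)\rangle$, and pad $\beta$ with zeros when the order is increased.

We use the following standard facts [15].

- The norm of $S^m(x)$ is at most the exponential of the length of $x$.
- A product of two signature coefficients is a linear combination of signature coefficients (shuffle identity).
- Let $\mathfrak g$ be the Lie algebra generated by $\mathbb R^d$ in the tensor algebra truncated at order $m$. The exponential is a polynomial diffeomorphism from $\mathfrak g$ onto a Lie group $G$. A piecewise linear path with increments $w_1,\dots,w_k$ has truncated signature $\exp(w_1)\cdots\exp(w_k)\in G$ (Chen's identity).

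### 2.2. Relative entropy

We write $\mu h=\int h\,d\mu$, and $\mathrm{KL}(\mu\|\nu)$ for the relative entropy. Besides the chain rule and the data processing inequality, we need three classical properties; see, e.g., [11, Section 6.2]. First, for bounded $F$,
$$\log \nu e^F\ge\mu F-\mathrm{KL}(\mu\|\nu). \tag{2}$$
Second, on a compact metric space,
$$\mathrm{KL}(\mu\|\nu)=\sup_{h\text{ continuous}}\big(\mu h-\nu e^h+1\big), \tag{3}$$
so that $\mathrm{KL}$ is jointly lower semicontinuous. Third, for $K<\infty$, the densities $dR/dP$ with $\mathrm{KL}(R\|P)\le K$ form a uniformly integrable and weakly sequentially compact subset of $L^1(P)$.

## 3. The signature linear model

### 3.1. Presentation of the model

Fix $\sigma>0$ and $\alpha\in(0,\infty]$, and let $B_{m,\alpha}=\{\beta\in\mathbb R^{s_d(m)}:\|\beta\|\le\alpha\}$. The main case is $\alpha=\infty$, where the coefficients are unrestricted. Finite values are allowed for comparison with [12].

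Let $\mathcal P_m$ be the set of laws of $(X,Y)$ on $\mathcal X\times\mathbb R$ such that, for some $\beta\in B_{m,\alpha}$, almost surely,
$$\mathbb E[Y-f_\beta(X)\mid X]=0,\qquad \mathbb E[(Y-f_\beta(X))^2\mid X]\le\sigma^2. \tag{4}$$
We observe $n$ independent pairs $(X_i,Y_i)$ with law $P\in\mathcal P=\bigcup_m\mathcal P_m$. The order $m^*=m^*(P)$ is the smallest $m$ such that $P\in\mathcal P_m$, and $\beta^*\in B_{m^*,\alpha}$ denotes a vector satisfying (4). Nothing is assumed about the law of $X$. Its signature coefficients may be collinear and need not be integrable.

### 3.2. Estimating the truncation order

Let $\varepsilon(\beta)\in\mathbb R^n$ have entries $(Y_i-f_\beta(X_i))/\sigma$. We construct a function $M$ that has mean at most one at the true residuals and is large at wrong ones. In the language of [17], it is a mixture of e-variables. It has two parts.

The first part governs large deviations. Let $\mathcal C$ be the set of laws on $\mathbb R$ with mean zero and second moment at most one. Let $\mathcal H$ be the countable family of functions
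$$h-\log\sup_{\nu\in\mathcal C}\nu e^h,$$
where $h(a)$ is a polynomial in $\arctan a$ with rational coefficients. These functions are continuous on $\overline{\mathbb R}=[-\infty,\infty]$. Fix a countable algebra $\mathcal A$ generating the $\sigma$-field of $\mathcal X$. Enumerate as $\phi_1,\phi_2,\dots$ all functions
$$\phi(x,a)=\sum_{l}\mathbf 1_{A_l}(x)h_l(a),$$
where $(A_l)$ is a finite partition of $\mathcal X$ into sets of $\mathcal A$ and $h_l\in\mathcal H$.

The second part governs finite samples. Put $\psi(a)=\max(-1,\min(1,a))$ and $p=2^{-15}$. Given $s_1,\dots,s_n\in\mathbb R^D$, form a set $J$ by keeping each index independently with probability $p$, and draw independently $z\sim\mathcal N(0,I_n)$. With $\Sigma_J=\sum_{j\in J}s_js_j^\top$ and $\Sigma_J^+$ its pseudo-inverse, define
$$b_i=\begin{cases}\psi\big(s_i^\top\Sigma_J^+\sum_{j\in J}z_js_j\big)&\text{if }s_i\in\operatorname{range}\Sigma_J,\\ \operatorname{sign}(z_i)&\text{otherwise.}\end{cases} \tag{5}$$
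Thus $b$ is a clipped least squares fit of pure noise on a subsample. Its law $\pi$ is invariant under $b\mapsto-b$. Let $\pi_k$ be this law for $s_i=S^k(X_i)$, and set, for $a\in\mathbb R^n$,
$$M_k(a)=\int\prod_{i=1}^n\frac{1+b_ia_i/8+(b_ia_i/8)^2}{1+(b_i/8)^2}\,\pi_k(db). \tag{6}$$
The quadratic factors are a variant of Catoni's influence function [7].

Finally, let
$$M(a)=\sum_{j\ge1}2^{-j-1}\exp\Big(\sum_{i=1}^n\phi_j(X_i,a_i)\Big)+\sum_{k\ge0}2^{-k-2}M_k(a).$$
For a threshold $t>0$, and with $\min\emptyset=\infty$, the estimator is
$$\widehat m=\min\Big\{m\ge0:\ \inf_{\beta\in B_{m,\alpha}}\log M(\varepsilon(\beta))<t\Big\}. \tag{7}$$
No upper bound on $m^*$ is required. For each real $a$, some law in $\mathcal C$ gives mass $1/(1+a^2)$ to $a$, so $e^{h(a)}\le1+a^2$ for $h\in\mathcal H$. Both series therefore converge locally uniformly, $M$ is continuous in $a$, and $\widehat m$ is measurable.

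## 4. Performance bounds

For $P\in\mathcal P$ with $m^*\ge1$ and for $r\ge0$, define
$$H_P(r)=\inf\big\{\mathrm{KL}(R\|P):\ \mathrm{KL}(R\|Q)\le r\text{ for some }Q\in\mathcal P_{m^*-1}\big\},$$
where $R$ ranges over all laws on $\mathcal X\times\mathbb R$. This function is nonincreasing, and we denote its left limit by $H_P(r-)$. Our main result identifies it as the optimal trade-off curve.

**Theorem 1.** *Let $P\in\mathcal P$, with $m^*\ge1$ in (ii) and (iii).*

*(i) For all $n$ and $t$, $\ P^n(\widehat m>m^*)\le e^{-t}$.*

*(ii) If $t=t_n$ and $t_n/n\to r\in[0,\infty)$, then*
$$\limsup_{n\to\infty}\frac1n\log P^n(\widehat m<m^*)\le-H_P(r).$$

*(iii) Let $\widetilde m$ be any sequence of estimators. If $Q^n(\widetilde m>m^*(Q))\to0$ for each $Q\in\mathcal P$, then*
$$\liminf_{n\to\infty}\frac1n\log P^n(\widetilde m<m^*)\ge-H_P(0).$$
*If $r>0$ and $Q^n(\widetilde m>m^*(Q))\le e^{-nr+o(n)}$ for each $Q\in\mathcal P$, the same holds with $H_P(r-)$ in place of $H_P(0)$.*

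The two bounds coincide at $r=0$, and at every $r>0$ outside the at most countable set of jumps of $H_P$. In particular, if $t_n\to\infty$ and $t_n=o(n)$, then
$$\frac1n\log P^n(\widehat m<m^*)\longrightarrow-\inf_{Q\in\mathcal P_{m^*-1}}\mathrm{KL}(Q\|P),$$
and no consistent estimator has a better exponent at even one law $P$.

For example, if the noise is $\mathcal N(0,\sigma^2)$ and independent of $X$, then
$$H_P(0)=-\log\sup_{\beta\in B_{m^*-1,\alpha}}\mathbb E\exp\Big(-\frac{(f_{\beta^*}(X)-f_\beta(X))^2}{2\sigma^2}\Big).$$
Indeed, the cheapest way to move the mean of a Gaussian law is to translate it, and optimizing over the law of $X$ gives equality in (2). The minimizing noise is again Gaussian, so knowing the noise law would not improve this exponent.

We turn to finite samples. For $m^*\ge1$, the separation from smaller orders is measured by
$$\Delta=\Delta(P)=\inf_{\beta\in B_{m^*-1,\alpha}}\mathbb E\min\Big(1,\frac{(f_{\beta^*}(X)-f_\beta(X))^2}{\sigma^2}\Big).$$

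**Theorem 2.** *Let $P\in\mathcal P$ with $m^*\ge1$. Then $\Delta>0$ and, for all $n$ and $t$,*
$$P^n(\widehat m<m^*)\le\exp\Big(t+Cd^{m^*}-\frac{n\Delta}{160}\Big),\qquad C=2\cdot10^8.$$
*Consequently, $P^n(\widehat m\ne m^*)\le2e^{-t}$ whenever $n\ge160(Cd^{m^*}+2t)/\Delta$.*

The constants have not been optimized. Two comparisons may help to situate this bound.

- Under $(H_\alpha)$ and $(H_K)$, take $\sigma=K_Y$. Since $|f_{\beta^*}-f_\beta|\le K_Y+\alpha e^{K_X}$ almost surely, we have $\Delta\ge\Delta_2/(K_Y+\alpha e^{K_X})^2$. At fixed confidence and for fixed $\alpha,K_X,K_Y$, the required sample size thus falls from at least $d^{2m^*}/\Delta_2^4$ to $d^{m^*}/\Delta_2$.
- Regression with an arbitrary design and heavy tails is studied by Mourtada, Vaškevičius and Zhivotovskiy [23]. They consider prediction, allow misspecification, and assume that $\mathbb E[Y^2\mid X]$ is bounded. Their deviation bound has a logarithmic factor in front of the dimension, which is absent here.

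When the coefficients are unrestricted, this sample size cannot be improved, even for bounded data.

**Theorem 3.** *Let $\sigma=1$, $\alpha=\infty$, $d\ge2$, $m\ge1$ and $0<\delta\le1/4$. For every $n$ and every estimator $\widetilde m$,*
$$\sup_{m^*(P)=0}P^n(\widetilde m\ge m)+\sup_{m^*(P)=m,\ \Delta(P)\ge\delta}P^n(\widetilde m<m)\ \ge\ \mathbb P\big(\mathrm{Bin}(n,2\delta)\le d^m-2\big).$$
*This remains true if the suprema are restricted to laws satisfying $(H_K)$ with $K_Y=1$ and $K_X=\sqrt2$. In particular, if both suprema are at most $e^{-t}$ with $t\ge2$, then $n\ge(d^m+t)/(16\delta)$.*

Kong and Valiant [21] showed that detecting a linear signal under an arbitrary covariance requires a sample size proportional to the dimension. Their result does not apply directly, because signatures are confined to the group $G$, whose dimension is only of order $d^m/m$.

Together, Theorems 1 and 2 settle which rates can stand in (1). Let
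$$r^*(P)=\inf_{Q\in\mathcal P_{m^*-1}}\ \inf_R\ \max\big(\mathrm{KL}(R\|Q),\mathrm{KL}(R\|P)\big)$$
be the Chernoff information between $P$ and the smaller models.

**Corollary 1.**

*(i) Let $1\le t_n=o(n)$. Compute (7) with $\alpha=\infty$, $t=t_n$, and $\sigma$ replaced by $\sigma_n=(n/t_n)^{1/4}$. For every law satisfying (4) with some unknown $m$, $\beta$ and $\sigma$, we have $P^n(\widehat m\ne m^*)\le2e^{-t_n}$ for all large $n$.*

*(ii) Suppose that $P\in\mathcal P$ satisfies $(H_K)$, that $\|\beta^*\|<\alpha$, that $c\le\operatorname{Var}(Y\mid X)\le\sigma^2-c$ for some $c>0$, and that the law of $S(X)$ is not finitely supported. Then every estimator that is consistent on $\mathcal P$ satisfies $P^n(\widetilde m>m^*)=e^{-o(n)}$.*

*(iii) Let $P\in\mathcal P$ with $m^*\ge1$. Then $r^*(P)\ge\Delta/320$. If $0<r<r^*(P)$, the choice $t=nr$ gives $P^n(\widehat m\ne m^*)\le(1+o(1))e^{-nr}$. If $r>r^*(P)$, there is $Q\in\mathcal P_{m^*-1}$ such that no estimator has error probability at most $e^{-nr+o(n)}$ under both $P$ and $Q$.*

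## 5. Computational aspects

We do not know how to compute (7) efficiently. For light-tailed noise, the finite-sample guarantees are also available from a simpler criterion. Let $\Pi_k$ be the orthogonal projection of $\mathbb R^n$ onto the space of vectors $(f_\beta(X_i))_{i\le n}$, $\beta\in\mathbb R^{s_d(k)}$, and put
$$\log M^{\rm ls}(a)=\max_{k\ge0}\Big(\tfrac14\|\Pi_ka\|^2-2s_d(k)\Big).$$
Only the orders with $s_d(k)\le1+\|a\|^2/8$ matter, and $\log M^{\rm ls}(\varepsilon(\beta))$ is convex in $\beta$.

**Proposition 1.** *Suppose in addition that $\mathbb E[e^{\lambda(Y-f_{\beta^*}(X))}\mid X]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Then Theorem 1(i) and Theorem 2 hold with $M^{\rm ls}$ in place of $M$.*

By Hoeffding's lemma, this covers $(H_K)$ with $\sigma=K_Y$. We do not claim the optimal exponents for this variant.

## 6. Conclusion and perspectives

A conditional variance bound is enough to select the truncation order with optimal error exponents and, for unrestricted coefficients, with optimal sample size. Several questions remain. It would be useful to attain $H_P$ with a practical algorithm and moderate constants. The exact exponents require knowing $\sigma$, whereas Corollary 1(i) does not. Finally, Theorem 3 uses large coefficients, and we make no claim about the optimal sample size for a fixed finite $\alpha$.

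## 7. Proofs

By rescaling $Y$ and $\alpha$, we assume $\sigma=1$ in the proofs of Theorems 1 and 2. We write $\varepsilon^*=\varepsilon(\beta^*)$.

### Proof of Theorem 1

The first lemma shows that the functions $\phi_j$ measure the relative entropy to the noise model. It is a conditional version of a duality familiar from the bandit literature; see, e.g., [2].

**Lemma 1.** *Let $R$ be a law on $\mathcal X\times\overline{\mathbb R}$, with first marginal $R_X$ and conditional laws $\mu_x$. If $R\phi_j\le r$ for all $j$, there is a measurable map $x\mapsto\nu_x\in\mathcal C$ such that $\int\mathrm{KL}(\mu_x\|\nu_x)R_X(dx)\le r$.*

**Proof.** The set $\mathcal C$ is convex and tight. It is weakly closed, because the second moment is lower semicontinuous and the identity is uniformly integrable over $\mathcal C$. Hence it is compact, also as a set of laws on $\overline{\mathbb R}$.

For a law $\mu$ on $\overline{\mathbb R}$, the expression in (3) is continuous and affine in $\nu$, and continuous and concave in $h$. Sion's minimax theorem gives
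$$\min_{\nu\in\mathcal C}\mathrm{KL}(\mu\|\nu)=\sup_{h\in C(\overline{\mathbb R})}\Big(\mu h+1-\max_{\nu\in\mathcal C}\nu e^h\Big)\le\sup_{h\in\mathcal H}\mu h.$$
The last step uses $1-y\le-\log y$ and the Weierstrass theorem. A lower semicontinuous function on the product of a metric space and a compact metric space admits a Borel minimizer in the second variable [5, Proposition 7.33]. We may thus choose a minimizer $\nu_x$ for $\mu_x$ measurably.

Enumerate $\mathcal H$ as $h_1=0,h_2,\dots$. For each $k$, there is a measurable partition $(A_l)_{l\le k}$ such that
$$\int\max_{l\le k}\mu_xh_l\,R_X(dx)=\sum_{l\le k}\int_{A_l}\mu_xh_l\,R_X(dx).$$
This partition can be approximated in $R_X$-measure by partitions from $\mathcal A$, and the $h_l$ are bounded. The right-hand side is therefore at most $\sup_jR\phi_j\le r$. We conclude by monotone convergence. ∎

The second lemma replaces compactness of the parameter set. Part (b) is an elementary instance of the finite bracketing property of Vapnik–Chervonenkis classes [1].

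**Lemma 2.** *Let $V$ be a Euclidean space, and let $B$ be $V$ or a closed ball in $V$.*

*(a) Every sequence in $B$ has a subsequence $(\beta_k)$ for which there is $\beta\in B$ with the following property: for every $s\in V$, $\langle\beta_k,s\rangle$ converges in $\overline{\mathbb R}$, and the limit equals $\langle\beta,s\rangle$ whenever it is finite.*

*(b) Let $\mu$ be a finite Borel measure on $V$ and $\eta>0$. Then $V$ is a finite union of sets $\Theta$, each with a Borel set $E$ of measure $\mu(E)\le\eta$, such that*
$$|\arctan\langle\beta,s\rangle-\arctan\langle\beta',s\rangle|\le\eta\qquad\text{for all }\beta,\beta'\in\Theta,\ s\notin E.$$

**Proof.** We use induction on $\dim V$, dimension zero being trivial.

(a) The claim is clear if there is a bounded subsequence. Otherwise $B=V$, and we may assume $\|\beta_k\|\to\infty$ and $\beta_k/\|\beta_k\|\to\theta$. For $s\notin\theta^\perp$, the limit is infinite with the sign of $\langle\theta,s\rangle$. For $s\in\theta^\perp$, apply the induction hypothesis to the projections of the $\beta_k$ on $\theta^\perp$.

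(b) For a unit vector $\theta$, choose a compact set $K\subset V\setminus\theta^\perp$ with $\mu(V\setminus(K\cup\theta^\perp))\le\eta/2$. If $\|\beta\|$ is large enough and $\beta/\|\beta\|$ is close enough to $\theta$, then $\arctan\langle\beta,s\rangle$ is within $\eta/2$ of $\frac\pi2\operatorname{sign}\langle\theta,s\rangle$ for all $s\in K$. Subdivide this set of $\beta$ according to the projection of $\beta$ on $\theta^\perp$, using the induction hypothesis for $\mu|_{\theta^\perp}$ and $\eta/2$. The pieces have the required property.

By compactness of the sphere, finitely many $\theta$ account for all $\beta$ outside a bounded set. Cover this bounded set by finitely many small balls, taking for $E$ the complement of a large ball. ∎

We can now prove the three parts of the theorem.

*Part (i).* Given the paths, the $\varepsilon_i^*$ are independent with laws in $\mathcal C$. Each factor $\exp\phi_j(X_i,\varepsilon_i^*)$ is positive with conditional mean at most one. The same is true of each factor in (6) for fixed $b$, and $\pi_k$ depends only on the paths. Since the weights in $M$ add up to one,
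$$\mathbb E[M(\varepsilon^*)\mid X_1,\dots,X_n]\le1. \tag{8}$$
If $\widehat m>m^*$, then $M(\varepsilon^*)\ge e^t$, and Markov's inequality applies.

*Part (ii).* Suppose that the upper limit exceeds $-K$, with $K<\infty$. It suffices to show that $H_P(r)\le K$. Put $B=B_{m^*-1,\alpha}$ and $\phi_{j,\beta}(x,y)=\phi_j(x,y-f_\beta(x))$.

Fix $k\ge1$, and choose $T$ with $P(|Y|>T)\le1/(2k)$. The functions $\phi_1,\dots,\phi_k$ involve finitely many $h\in\mathcal H$, and each map $(y,u)\mapsto h(y-u)$ is uniformly continuous on the compact set $[-T,T]\times\overline{\mathbb R}$. Apply Lemma 2(b) to the law of $S^{m^*-1}(X)$, with $\eta$ small. We obtain finitely many pairs $(\beta',E)$, with $\beta'\in B$, $E\subset\mathcal X\times\mathbb R$ and $P(E)\le1/k$, such that every $\beta\in B$ satisfies, for one of these pairs,
$$|\phi_{j,\beta}-\phi_{j,\beta'}|\le1/k+2\|\phi_j\|_\infty\mathbf 1_E,\qquad j\le k.$$

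If $\widehat m<m^*$, some $\beta\in B$ satisfies $\sum_i\phi_{j,\beta}(X_i,Y_i)\le t_n+(j+1)\log2$ for all $j$. For large $n$, the event $\{\widehat m<m^*\}$ is therefore covered by the events
$$A=\Big\{\frac1n\sum_{i=1}^n\big(\phi_{j,\beta'}-2\|\phi_j\|_\infty\mathbf 1_E\big)(X_i,Y_i)\le r+\frac2k\ \text{ for all }j\le k\Big\}.$$
Their number does not depend on $n$. Hence $P^n(A)\ge e^{-nK}$ for some $n$ and some pair, which we call $(\beta_k,E_k)$.

Following Csiszár [10], let $R_k$ be the law of $(X_1,Y_1)$ given $A$. Since $A$ is symmetric, all $n$ marginals of $P^n(\cdot\mid A)$ equal $R_k$. Relative entropy with respect to a product measure is superadditive, so
$$n\,\mathrm{KL}(R_k\|P)\le\mathrm{KL}\big(P^n(\cdot\mid A)\,\|\,P^n\big)=-\log P^n(A)\le nK.$$
Taking conditional expectations in the definition of $A$ also gives
$$R_k\phi_{j,\beta_k}\le r+2/k+2\|\phi_j\|_\infty R_k(E_k),\qquad j\le k. \tag{9}$$

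We now let $k\to\infty$. The densities $dR_k/dP$ are uniformly integrable, so $R_k(E_k)\to0$. Along a subsequence, they converge weakly in $L^1(P)$ to the density of a law $R$ with $\mathrm{KL}(R\|P)\le K$. By Lemma 2(a), we may also assume that $f_{\beta_k}$ converges pointwise to some $g:\mathcal X\to\overline{\mathbb R}$, which agrees with some $f_\beta$, $\beta\in B$, wherever it is finite.

For fixed $j$, the functions $\phi_{j,\beta_k}$ converge pointwise and boundedly to $\phi_{j,\infty}(x,y)=\phi_j(x,y-g(x))$. Uniform integrability gives $R_k|\phi_{j,\beta_k}-\phi_{j,\infty}|\to0$, and weak convergence gives $R_k\phi_{j,\infty}\to R\phi_{j,\infty}$. Thus (9) yields $R\phi_{j,\infty}\le r$ for every $j$.

Apply Lemma 1 to the law of $(X,Y-g(X))$ under $R$. Almost every $\mu_x$ is absolutely continuous with respect to $\nu_x$, hence carried by $\mathbb R$. Therefore $g=f_\beta$ holds $R_X$-almost surely. Let $Q$ be the law under which $X\sim R_X$ and $Y-f_\beta(X)$ has conditional law $\nu_X$. Then $Q\in\mathcal P_{m^*-1}$, and $\mathrm{KL}(R\|Q)\le r$ by the chain rule. Hence $H_P(r)\le K$.

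*Part (iii).* This is the usual change of measure argument, as in [8, 18]. For any two laws with $\mathrm{KL}(R\|R')<\kappa<\infty$, the law of large numbers for $\log(dR/dR')$ gives, uniformly over events $A$,
$$R^n(A)\le e^{n\kappa}R'^{\,n}(A)+o(1). \tag{10}$$
Let $Q\in\mathcal P_{m^*-1}$ and $A_n=\{\widetilde m\ge m^*(P)\}$. Under $Q$, this event implies overestimation. In the first case take $R=Q$. In the second, take any $R$ with $\mathrm{KL}(R\|Q)<r$ and apply (10) with $R'=Q$. In both cases $R^n(A_n)\to0$. Applying (10) to $A_n^c$ with $R'=P$, we get
$$\liminf_{n\to\infty}\frac1n\log P^n(A_n^c)\ge-\mathrm{KL}(R\|P). \tag{11}$$
Optimizing over $Q$ and $R$ completes the proof. ∎

### Proof of Theorem 2

For a vector $v$, let $N(v)=\sum_i\psi(v_i)^2$. We first show that the law $\pi$ of (5) can be moved close to any clipped linear function at a small cost in entropy. We then apply (2) twice, in the PAC-Bayesian manner of [3], once for the noise and once for the design. The leverage computation in part (b) below is that of Cohen et al. [9].

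**Lemma 3.** *Let $s_1,\dots,s_n,\gamma\in\mathbb R^D$. Put $v_i=\langle\gamma,s_i\rangle$, $u_i=\psi(v_i)$ and $\Gamma=\{i:|v_i|>32\}$. There is a law $\pi'$ on $[-1,1]^n$ such that*

*(a) $\mathrm{KL}(\pi'\|\pi)\le N(v)/64$;*

*(b) $\mathbb E_{\pi'}\sum_{i\notin\Gamma}(b_i-u_i)^2\le5D/p$;*

*(c) $\pi'(|b_i|<1)\le1/32$ for each $i\in\Gamma$.*

**Proof.** Change the law of $(J,z)$ as follows. Indices in $\Gamma$ are never kept, and the others are kept independently with probability $p$. Given $J$, the $z_j$ are independent $\mathcal N(v_j\mathbf 1_{j\in J},1)$. Let $\pi'$ be the resulting law of (5). We have $|v_i|\le32|u_i|$ outside $\Gamma$, so data processing gives
$$\mathrm{KL}(\pi'\|\pi)\le|\Gamma|\log\frac1{1-p}+\frac p2\sum_{i\notin\Gamma}v_i^2\le512pN(v),$$
which is (a).

Condition on $J$. If $s_i\in\operatorname{range}\Sigma_J$, the argument of $\psi$ in (5) is Gaussian, with mean $s_i^\top\Sigma_J^+\Sigma_J\gamma=v_i$ and variance $\ell_i=s_i^\top\Sigma_J^+s_i$. Otherwise put $\ell_i=\infty$. Since $\psi$ is 1-Lipschitz,
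$$\mathbb E[(b_i-u_i)^2\mid J]\le\min(4,\ell_i).$$
Let $\lambda_i=s_i^\top\Sigma_{J\cup\{i\}}^+s_i$. It equals $\ell_i$ if $i\in J$. If $i\notin J$, it equals $\ell_i/(1+\ell_i)$, read as $1$ when $\ell_i=\infty$. In all cases $\min(4,\ell_i)\le5\lambda_i$. Moreover, $\lambda_i$ is independent of the event $\{i\in J\}$, whence
$$p\,\mathbb E\sum_{i\notin\Gamma}\lambda_i=\mathbb E\sum_{i\in J}\lambda_i=\mathbb E\operatorname{rank}\Sigma_J\le D.$$
This proves (b).

For (c), we have $|b_i|=1$ if $\ell_i=\infty$. Otherwise, note that whatever its variance, a Gaussian density at distance $y$ from its mean is at most $1/(y\sqrt{2\pi e})$. The conditional probability of $|b_i|<1$ is thus at most $2/(31\sqrt{2\pi e})<1/32$. ∎

**Proposition 2.** *Let $D=s_d(k)$. Let $a,a'\in\mathbb R^n$ be such that $v=a-a'$ has entries $\langle\gamma,S^k(X_i)\rangle$ for some $\gamma\in\mathbb R^D$. Then*
$$M_k(a)M_k(a')\ge\exp\big(N(v)/32-2890D/p\big).$$

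**Proof.** For real $x,y$ and $w=x+y$, the inequality $xy\le w^2/4$ gives
$$(1+x+x^2)(1+y+y^2)=1+w+\tfrac34w^2-xy+(xy+w/2)^2\ge1+w+w^2/2.$$
Let $\chi(w)=\log(1+w+w^2/2)$. Replace $b$ by $-b$ in $M_k(a')$, and use the Cauchy–Schwarz inequality and the display above. We obtain
$$\sqrt{M_k(a)M_k(a')}\ge\int\exp\Big(\sum_iF_i\Big)d\pi_k,\qquad F_i=\frac12\chi\Big(\frac{b_iv_i}8\Big)-\frac{b_i^2}{64}.$$
The function $\chi$ is 1-Lipschitz, since $\chi'(w)=2(1+w)/(1+(1+w)^2)$. It is at least $-1$ everywhere, and at least $1$ for $|w|\ge4$. Take $\pi'$ from Lemma 3. For $i\in\Gamma$,
$$\mathbb E_{\pi'}F_i\ge\frac12\Big(\frac{31}{32}-\frac1{32}\Big)-\frac1{64}\ge\frac{u_i^2}{32}.$$

For $i\notin\Gamma$, put $\omega_i=b_i-u_i$. We have $\chi(u_iv_i/8)\ge\log(1+u_i^2/8)\ge u_i^2/9$ and $|v_i|\le32|u_i|$. Therefore
$$F_i\ge\frac{u_i^2}{18}-2|u_i\omega_i|-\frac{(u_i+\omega_i)^2}{64}\ge\Big(\frac1{18}-\frac1{64}\Big)u_i^2-3|u_i\omega_i|-\omega_i^2\ge\frac{u_i^2}{32}-289\omega_i^2,$$
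where the last step uses $3|u\omega|\le u^2/128+288\omega^2$. By (2) and Lemma 3, the logarithm of the integral is at least $N(v)/32-1445D/p-N(v)/64$. Doubling this bound gives the result. ∎

**Proposition 3.** *Let $s_1,\dots,s_n$ be i.i.d. with an arbitrary law on $\mathbb R^D$, and let*
$$Z=\sup_{\gamma\in\mathbb R^D}\Big(\frac n5\,\mathbb E\,\psi(\langle\gamma,s_1\rangle)^2-\sum_{i=1}^n\psi(\langle\gamma,s_i\rangle)^2\Big).$$
*Then $\mathbb Ee^Z\le e^{83D/p}$.*

**Proof.** Add independent copies $s_{n+1},\dots,s_{2n}$, and let $\pi$ be the law (5) built on all $2n$ vectors. Put
$$F(b)=\sum_{i=1}^n\big(b_{n+i}^2/4-b_i^2/2\big).$$
After averaging over the $s_i$, the vector $b$ is exchangeable. We may therefore swap each pair $(i,n+i)$ independently with probability $1/2$. The function $\frac12(e^{x/4-y/2}+e^{y/4-x/2})$ is convex and at most one at the corners of $[0,1]^2$, hence at most one on this square. It follows that $\mathbb E\int e^Fd\pi\le1$.

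Fix the $s_i$ and a vector $\gamma$, and take $\pi'$ from Lemma 3. Let $N_1$ and $N_2$ be the sums of $u_i^2$ over the first and second halves of the sample. Outside $\Gamma$ we have $|b_i^2-u_i^2|\le u_i^2/32+33(b_i-u_i)^2$. On $\Gamma$ we have $\mathbb E_{\pi'}|b_i^2-u_i^2|\le1/32$. Hence
$$\mathbb E_{\pi'}\sum_{i\le2n}|b_i^2-u_i^2|\le\frac{N_1+N_2}{32}+\frac{165D}p.$$
Using (2) and Lemma 3(a), we get
$$\log\int e^Fd\pi\ge\frac{N_2}4-\frac{N_1}2-\frac{N_1+N_2}{32}-\frac{83D}p\ge\frac{N_2}5-N_1-\frac{83D}p.$$
The left-hand side does not depend on $\gamma$, so $\mathbb E\exp\sup_\gamma(N_2/5-N_1)\le e^{83D/p}$. Jensen's inequality with respect to the second half completes the proof. ∎

We now prove the theorem. Suppose that $\Delta=0$, and apply Lemma 2(a) to a minimizing sequence. By dominated convergence, its pointwise limit equals $f_{\beta^*}$ almost surely. The limit is then finite, so $f_{\beta^*}=f_\beta$ almost surely for some $\beta\in B_{m^*-1,\alpha}$. This contradicts the definition of $m^*$.

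Let $D=s_d(m^*)$, and let $Z$ be as in Proposition 3 for $s_i=S^{m^*}(X_i)$. If $\widehat m<m^*$, there is $\beta\in B_{m^*-1,\alpha}$ with $M(\varepsilon(\beta))<e^t$. The vector $v=\varepsilon(\beta)-\varepsilon^*$ has entries $\langle\beta^*-\beta,s_i\rangle$, so $N(v)\ge n\Delta/5-Z$. Since $M\ge2^{-m^*-2}M_{m^*}$, Proposition 2 gives
$$\mathbf 1_{\{\widehat m<m^*\}}\le4^{m^*+2}\,M(\varepsilon^*)\,e^{Z/32}\exp\Big(t+\frac{2890D}p-\frac{n\Delta}{160}\Big).$$
The variable $Z$ depends only on the paths. By (8), Jensen's inequality and Proposition 3, $\mathbb E[M(\varepsilon^*)e^{Z/32}]\le e^{3D/p}$. Finally, $4^{m^*+2}\le e^{3D}$ and $(3+2893/p)D\le2\cdot10^8d^{m^*}$. This proves the bound, and the last assertion follows by adding Theorem 1(i). ∎

### Proof of Theorem 3

We place the signatures near a random hypersurface and hide the response in a small displacement from it. The next lemma provides enough paths for this purpose. Linear independence of time-augmented signatures is studied in detail in [6].

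Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis of $\mathbb R^d$. Let $\mathfrak a$ be the affine hyperplane of $\mathfrak g$ on which the coordinate along $\mathbf e_d$ equals one.

**Lemma 4.** *There are a nonempty relatively open set $O\subset\mathfrak a$ and a continuous map $\xi\mapsto x(\xi)$ from $O$ to $\mathcal X$ such that $x(\xi)$ has length at most $\sqrt2$ and $S^m(x(\xi))=\exp\xi$. Moreover, for every nonempty open $O'\subset O$, the linear span of $\exp(O')$ has dimension at least $d^m$.*

**Proof.** We use Krener's theorem [22] in the following form. If a finite set generates the Lie algebra of a connected Lie group, then the products $\exp(\tau_1w_1)\cdots\exp(\tau_kw_k)$, with $k\ge1$, $\tau_j>0$ and $w_j$ in the set, form a set with nonempty interior.

Apply this to the set $\{\mathbf e_d,\mathbf e_d+\mathbf e_1,\dots,\mathbf e_d+\mathbf e_{d-1}\}$, which is a basis of $\mathbb R^d$. There are countably many sequences $(w_1,\dots,w_k)$. By Sard's theorem, one of the maps $\tau\mapsto\exp(\tau_1w_1)\cdots\exp(\tau_kw_k)$ is therefore a submersion at some point. Scaling $\tau$ composes this map with a dilation of $G$, so we may assume that $\sum_j\tau_j=1$ at this point.

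Take a smooth local right inverse and restrict it to $\exp(\mathfrak a)$, where the durations add up to one. Let $x(\xi)$ start at zero and move successively with velocity $w_j$ during time $\tau_j$. Chen's identity gives the first claim.

Suppose that a linear form on tensors of order $m$ vanishes on the order-$m$ part of $\exp(O')$. Being polynomial in $\xi$, it vanishes on $\exp(\mathfrak a)$. By homogeneity it vanishes on all dilates of this set, which form an open subset of $G$, and hence on $G$. The coefficient of $\tau_1\cdots\tau_m$ in $\exp(\tau_1\mathbf e_{i_1})\cdots\exp(\tau_m\mathbf e_{i_m})$ is $\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_m}$, so the form is zero. ∎

Let $L\in\mathfrak g$ be the bracket $[\mathbf e_d,[\dots,[\mathbf e_d,\mathbf e_1]]]$ of order $m$, normalized to have norm one. For $m=1$ this is $\mathbf e_1$. Translation by $L$ preserves $\mathfrak a$, and $\exp(\xi+\zeta L)=\exp\xi+\zeta L$ in the truncated algebra.

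Fix $\xi_0\in O$. Let $U$ be uniform on a small ball of $\mathfrak a$ centered at $\xi_0$, and put $W=\exp U-\exp\xi_0$. For $\gamma$ in the unit ball of $L^\perp\subset\mathbb R^{s_d(m)}$ and small $\eta\ge0$, define a law $P_{\gamma,\eta}$ as follows.

- With probability $1-2\delta$, let $(X,Y)=(x(\xi_0),0)$.
- With probability $2\delta$, the observation is called active. Then $Y$ is a uniform sign independent of $U$, and
$$X=x(U+\zeta L),\qquad\zeta=\langle\gamma-L,W\rangle+\eta Y.$$

Since $|\zeta|\le2\|W\|+\eta$, this is well defined when the ball and $\eta$ are small. These laws satisfy $(H_K)$ with the stated constants.

If $\eta=0$, the law is invariant under $Y\mapsto-Y$, so it belongs to $\mathcal P_0$. If $\eta>0$, both kinds of observation satisfy
$$Y=\eta^{-1}\langle L-\gamma,\ S^m(X)-\exp\xi_0\rangle.$$
As the signature has a constant coordinate, the law belongs to $\mathcal P_m$. For an active observation, $S^{m-1}(X)$ is a function of $U$ alone. Any function of it is therefore at distance at least one from $Y$ with probability at least $1/2$. Thus $P_{\gamma,\eta}$ has order $m$ and $\Delta\ge\delta$.

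Let $\overline P_\eta$ be the mixture of the $P_{\gamma,\eta}^n$ with $\gamma$ uniform on the unit ball of $L^\perp$. Condition on the set $A$ of active indices and on $(U_i,Y_i)_{i\in A}$. The joint law of these variables depends on neither $\gamma$ nor $\eta$. The sample is then a fixed function of the vector
$$\big(\langle\gamma,W_i'\rangle+\eta Y_i\big)_{i\in A}, \tag{12}$$
where $W_i'$ is the projection of $W_i$ on $L^\perp$.

By Lemma 4, the possible values of $W_i'$ span a space of dimension at least $d^m-2$. Since $W_i'$ is polynomial in $U_i$, each proper subspace of this span has probability zero. If $|A|\le d^m-2$, the $W_i'$ are therefore almost surely linearly independent, and $(\langle\gamma,W_i'\rangle)_{i\in A}$ has a Lebesgue density. Translation is continuous in $L^1$, so the conditional law of (12) converges in total variation as $\eta\to0$. This also holds trivially if $A$ is empty. By dominated convergence,
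$$\limsup_{\eta\to0}\ \sup_E|\overline P_\eta(E)-\overline P_0(E)|\le\mathbb P(|A|>d^m-2).$$
The sum of the two suprema in the theorem is at least $\overline P_0(\widetilde m\ge m)+\overline P_\eta(\widetilde m<m)$, and $|A|\sim\mathrm{Bin}(n,2\delta)$. Letting $\eta\to0$ proves the inequality.

For the last claim, the binomial probability is at least $1-2n\delta/(d^m-1)$ by Markov's inequality. It is also at least $(1-2\delta)^n\ge e^{-4n\delta}$. If it is at most $2e^{-t}$ with $t\ge2$, these two bounds give $n\delta\ge d^m/8$ and $n\delta\ge t/8$. ∎

### Proof of Corollary 1

(i) For large $n$ we have $\sigma_n\ge\sigma$, so (4) holds with $\sigma_n$ and the same order. If $m^*=0$, Theorem 1(i) suffices. Otherwise, the separation computed with $\sigma_n$ is at least $\Delta\sigma^2/\sigma_n^2$. Since $n/\sigma_n^2=\sqrt{nt_n}$ is of larger order than $t_n$, the condition of Theorem 2 holds for large $n$.

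(ii) There is an index $I$ such that $S^I(X)$ is not almost surely a linear form in $S^{m^*}(X)$. Otherwise, by the shuffle identity, all powers of a given coefficient would lie in a finite-dimensional space of random variables. Each coefficient would then be almost surely a root of a fixed nonzero polynomial. Hence $S^{m^*}(X)$, and with it $S(X)$, would be finitely supported.

For small $\eta>0$, define
$$\frac{dQ_\eta}{dP}=1+\eta\,S^I(X)\,\frac{Y-f_{\beta^*}(X)}{\operatorname{Var}(Y\mid X)}.$$
This density is $1+O(\eta)$ uniformly and preserves the law of $X$. Under $Q_\eta$, the regression function is $f_{\beta^*}+\eta S^I$ and the conditional variance is at most $(1+O(\eta))(\sigma^2-c)$. Thus $Q_\eta\in\mathcal P$ and $m^*(Q_\eta)>m^*(P)$.

Consistency gives $Q_\eta^n(\widetilde m>m^*(P))\to1$. By (10), $\liminf n^{-1}\log P^n(\widetilde m>m^*)\ge-\mathrm{KL}(Q_\eta\|P)$, and the right-hand side tends to zero with $\eta$.

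(iii) If $r<r^*(P)$, then $H_P(r)\ge r^*(P)>r$, and parts (i) and (ii) of Theorem 1 give the upper bound.

If $r>r^*(P)$, choose $Q$ and $R$ with both relative entropies smaller than $r$. By the argument leading to (11), the overestimation probability under $Q$ and the underestimation probability under $P$ cannot both be at most $e^{-nr+o(n)}$. For $r=\Delta/320$ and $t=nr$, Theorems 1(i) and 2 show that $\widehat m$ satisfies both bounds, so $r^*(P)\ge\Delta/320$. ∎

### Proof of Proposition 1

Condition on the paths, and let $z\sim\mathcal N(0,I_n)$ be independent of the data. Then
$$\mathbb Ee^{\|\Pi_k\varepsilon^*\|^2/4}=\mathbb Ee^{\langle\Pi_kz,\varepsilon^*\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi_kz\|^2/4}\le2^{s_d(k)/2}.$$
Since $\sum_{s\ge1}(\sqrt2e^{-2})^s<1$, inequality (8) holds for $M^{\rm ls}$. If $v=a-a'$ lies in the range of $\Pi_k$, then $\|\Pi_ka\|^2+\|\Pi_ka'\|^2\ge\|v\|^2/2$, whence
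$$M^{\rm ls}(a)M^{\rm ls}(a')\ge\exp\big(N(v)/8-4s_d(k)\big).$$
This is stronger than the bound of Proposition 2. The proofs of Theorem 1(i) and Theorem 2 use no other property of $M$. ∎
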